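\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Definition}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\AR}{\mathcal A}
\newcommand{\BR}{\mathcal B}
\newcommand{\CR}{\mathcal C}
\newcommand{\FR}{\mathcal F}
\newcommand{\HR}{\mathcal H}
\newcommand{\Vpr}{V^{\rm pr}}
\newcommand{\Vpu}{V^{\rm pu}}
\newcommand{\Vrel}{V^{\rm rel}}
\newcommand{\dist}{\mathsf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bmu}{\boldsymbol\mu}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Pathwise strategies under an imperfect observation\\ of the Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
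\maketitle

\begin{abstract}
In the pathwise strategies of Cardaliaguet and Rainer, a player observes his opponent's control and the Brownian motion $W$. We let him randomize, but replace $W$ by $W+\epsilon Z$, where $Z$ is an independent centered Gaussian process with stationary increments. If the opponent knows the whole past of $Z$, the player's loss vanishes with $\epsilon$ in every game if and only if $Z$ is a semimartingale. If the opponent does not see $Z$, it does so if and only if the spectral measure of $dZ$ is translation bounded. For finite action sets and a player who acts only through a separate drift term, we also find the limit of the upper value when $W$ is sampled, and when $Z$ is a fractional Brownian motion of index $H\neq1/2$ seen by the opponent. In a one-dimensional example these observations are worth nothing, however accurate they are.
\end{abstract}

\section{Introduction.}

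This note asks how accurately the noise has to be observed in a two-player, zero-sum stochastic differential game. Player I minimizes a terminal cost and Player II maximizes it. Both may act on the drift and on the volatility of an equation driven by a Brownian motion $W$. Each of them sees the actions of the other exactly, but Player I receives only an approximation $Y$ of $W$.

The strategies of Fleming and Souganidis \cite{FS} act on whole adapted processes. Cardaliaguet and Rainer \cite{CR} replaced them by \emph{pathwise} strategies, which are functions of the opponent's realized control and of the Brownian path, and proved that the game has a value under Isaacs' condition. In their model the state is not observed: it is recomputed from these two data by means of the integral of Nutz \cite{Nutz}. It is known that the opponent's control cannot be removed from the data (this is Buckdahn's example in \cite{PZ}). It is also known that, for a player who observes the state, its values on a fine grid are enough (S\^{\i}rbu \cite{Sirbu}). We refer to \cite{PTZ} for a comparison of the various formulations, and to \cite{GR} for a game in which one player does not see the Brownian motion at all. For a fixed equation, samples of $W$ determine the solution up to a vanishing error \cite{CC}. One might therefore expect that a small error on $W$ has a small cost. We know of no earlier result on this question.

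The expectation is false, and we determine exactly which errors are harmless among those of the form $Y=W+\epsilon Z$, where $Z$ is a continuous centered Gaussian process with stationary increments, independent of $W$. Player I may randomize. His \emph{loss} is the amount, if any, by which the upper value exceeds that of \cite{CR}. Theorem \ref{thm:main} says the following.
\begin{itemize}
\item If the error is \emph{public}, in the sense that Player II knows $Z$ on $(-\infty,t]$ at time $t$, the loss vanishes with $\epsilon$ in every game if and only if $Z$ is a semimartingale in this filtration.
\item If the error is \emph{private}, in the sense that Player II does not observe $Z$, the loss vanishes with $\epsilon$ in every game if and only if the spectral measure of $dZ$ gives uniformly bounded mass to the intervals of length one.
\end{itemize}
In the good cases the loss is $O(\epsilon)$. All the bad cases are detected by a single example:
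\begin{equation}\label{test}
dX_t=u_t\,dt+v_t\,dW_t,\quad X_0=0,\quad u_t\in\{-K,K\},\quad v_t\in\{-1,1\},\quad g(x)=|x|\wedge1 .
\end{equation}
This game satisfies Isaacs' condition. Its Isaacs equation $V_t+\frac12V_{xx}-K|V_x|=0$ is uniformly parabolic and shows no trace of Player II, and its value is at most $1/K$. Yet in every bad case Player II can secure $E[g(W_{2T/\pi})]$, where $T$ is the horizon, whatever $\epsilon>0$ and $K$ are.

For instance, a fractional Brownian error of index $H$ is harmless exactly for $H\geq1/2$ when it is private, and exactly for $H=1/2$ when it is public. Thus an error smoother than $W$ can do much more damage than a Brownian one. This happens even for $H>3/4$, when the law of $Y$ is equivalent to the Wiener measure \cite{Cheridito}.

Our second result, Theorem \ref{thm:limit}, identifies the limit of the upper value when $W$ is sampled and when $Z$ is a harmful fractional error. We assume there that the action sets are finite, and either that Player I acts only through a separate drift term or that he uses step strategies. The limit is the same in all these cases. It is the upper value of a game with asymmetric information, driven by additional Brownian motions which only Player II sees. In the game \eqref{test}, Player I then does no better than if he observed nothing. We do not identify the limit for the other harmful errors.

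Two mechanisms are involved. The first one is classical: a rapidly oscillating integrand creates a new Brownian motion \cite{Rootzen}, which is why relaxed control uses martingale measures \cite{EKM}. It is enough for sampling and for rough errors. The second one deals with the remaining errors, and it is the main point of the note. If $Z$ is not a semimartingale, Player II can make $\int v\,dZ$ large \cite{Bichteler,Rogers}. This only defeats the estimator $\int v\,dY$, and Player I, who sees $v$, could try to correct it. We construct a control whose law reveals nothing, and conditionally on which $Y$ has a drift of unknown size, essentially along $v$. The idea of an informed action with an uninformative law recalls the insider of Kyle \cite{Kyle}. We also use the second moment method for Gaussian mixtures \cite{IS}, and a density argument in the spirit of \cite{DSV}.

Section \ref{sec:game} sets up the game, Section \ref{sec:errors} classifies the errors, and Section \ref{sec:limit} describes the limit.

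\section{The game with an imperfect signal.}\label{sec:game}

Let $T>0$ and let $W$ be a $d$-dimensional Brownian motion. A \emph{game} consists of a dynamic
\begin{equation}\label{dyn}
dX_t=f(X_t,u_t,v_t)\,dt+\sigma(X_t,u_t,v_t)\,dW_t,\qquad X_0=x\in\R^N,
\end{equation}
and of a cost $E[g(X_T)]$. As in \cite{CR}, the controls take their values in compact subsets $U$ and $V$ of finite dimensional spaces, and $f,\sigma,g$ are bounded, continuous, and Lipschitz continuous in $x$ uniformly in $(u,v)$. We write $\Omega$ for the space of continuous paths $[0,T]\to\R^d$ starting from $0$. We write $U_0$ and $V_0$ for the spaces of measurable maps from $[0,T]$ to $U$ and $V$, with the $L^1$ distance. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$ for functions of time, and to $L^2(P)$ for random variables. For a function $D$ of time, $\int_0^\cdot D$ is its primitive.

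The \emph{error} $(Z_t)_{t\in\R}$ is independent of $W$. Its $d$ coordinates are independent copies of a continuous centered Gaussian process with stationary increments which vanishes at $0$. The spectral measure of $dZ$ is the symmetric, locally finite measure $\Sigma$ such that, for deterministic step functions $\psi$,
\[
E\Big[\Big(\int\psi\cdot dZ\Big)^2\Big]=\int_\R|\hat\psi(\lambda)|^2\,\Sigma(d\lambda),\qquad \hat\psi(\lambda)=\int e^{i\lambda t}\psi(t)\,dt .
\]
For the fractional Brownian motion of index $H\in(0,1)$, $\Sigma$ is a multiple of $|\lambda|^{1-2H}d\lambda$.

The lotteries of the two players are independent uniform variables $R$ and $R'$, independent of $(W,Z)$. The $\sigma$-field $\FR_t$ is generated by $R$, $R'$, $W|_{[0,t]}$ and $Z|_{(-\infty,t]}$. The word \emph{semimartingale} refers to this filtration and to the interval $[0,T]$.

A \emph{signal} is a process $Y$ with paths in $\Omega$, adapted to $(W,Z)$. Our two examples are $Y^\epsilon=W+\epsilon Z$ and the sampled signal $Y^\Pi$, where $\Pi=\{0=r_0<\dots<r_n=T\}$. The latter vanishes on $[0,r_1]$ and moves linearly from $W_{r_{k-1}}$ to $W_{r_k}$ on $[r_k,r_{k+1}]$. It therefore reveals $W_{r_k}$ immediately after time $r_k$.

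\begin{Definition}
A strategy for Player I is a Borel map $\alpha:\Omega\times V_0\to U_0$ with a delay $\delta>0$: for every $t\geq 0$, inputs which agree up to time $t$ give outputs which agree up to time $t+\delta$. A random strategy is a Borel map $\alpha(r,\omega,v)$ whose sections, for $r\in[0,1]$, are strategies with a common delay. These two classes are denoted by $\AR$ and $\AR_r$.

The class $\BR$ of the strategies $\beta(\omega,u)$ of Player II is defined like $\AR$. The larger class $\bar\BR$ consists of the strategies $\beta(\omega,z,u)$ which have a path $z$ of the error as a further input.
\end{Definition}

We impose the delay property at every path, and not only at almost every path, because the law of a signal may be singular with respect to the Wiener measure. For $\alpha\in\AR_r$ and $\beta\in\bar\BR$, the system
\[
u=\alpha(R,Y,v),\qquad v=\beta(W,Z,u)
\]
has a unique solution, which is adapted. As in \cite[Lemma 2.2]{CR}, it is obtained by induction over intervals of length $\delta$. Let $J_Y(\alpha,\beta)$ be the resulting cost. The upper values with a private and with a public error are
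\[
\Vpr(Y)=\inf_{\alpha\in\AR_r}\sup_{\beta\in\BR}J_Y(\alpha,\beta),\qquad
\Vpu(Y)=\inf_{\alpha\in\AR_r}\sup_{\beta\in\bar\BR}J_Y(\alpha,\beta).
\]
The values of \cite{CR} are $V^+=\inf_{\AR}\sup_{\BR}J_W$ and $V^-=\sup_{\BR}\inf_{\AR}J_W$. Their equality under Isaacs' condition is not used in our proofs. Freezing $R$ and $Z$ turns a random strategy fed with $Y^\epsilon$ into an element of $\AR$, so that
\begin{equation}\label{order}
V^-\leq\Vpr(Y^\epsilon)\leq\Vpu(Y^\epsilon).
\end{equation}

Since Player II chooses last, letting him use $R'$ does not change the suprema. We call a process \emph{simple} if it is constant on the cells of a deterministic partition and if, for some $\delta>0$, its value on a cell starting at $t$ is a Borel function of $R'$ and of $(W,Z)$ up to time $(t-\delta)^+$. When the error is public, Player II can play any simple process with values in $V$.

We call \eqref{test} the \emph{test game}, and we set $\gamma(s)=E[|\sqrt s\,\mathcal N|\wedge1]$, where $\mathcal N$ is a standard normal variable. The function $\gamma$ is continuous and increasing. Every normal variable $A$ of variance $s$, centered or not, satisfies $E[|A|\wedge1]\geq\gamma(s)$.

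\begin{Lemma}\label{lem:test}
In the test game, $V^+\leq1/K$, and $\Vpu(Y)\leq\gamma(T)$ for every signal $Y$.
\end{Lemma}

\begin{proof}
Whatever Player II does, $B=\int v\,dW$ is a Brownian motion. A deterministic control with $\int_0^Tu\,dt=0$ therefore costs $\gamma(T)$.

For the first bound, let us check that $B_t$ is a Borel function of $(W,v)|_{[0,t]}$, the same for all the delayed controls $v$. For an interval $I$, let $v_k$ be the first dyadic approximation of $v|_I$ by averages whose $L^2$ error is at most $2^{-k}$. If $v|_I$ is known at the left end of $I$, then $\int_Iv_k\,dW\to\int_Iv\,dW$ a.s., by the Borel--Cantelli lemma. We add these limits over the $2^n$ equal cells of $[0,t]$ and let $n\to\infty$, giving the value $0$ to any limit which does not exist. This is the required function.

Player I can thus play $-K\sgn X_{(k-1)h}$ on $[kh,(k+1)h)$ for $k\geq1$, where $\sgn0=1$. If $s$ is the last zero of $X$, then $|X_T|\leq|B_T-B_s|-K(T-s)+4Kh$. Since $E[\sup_{r\geq0}(B_r-Kr)]=1/(2K)$ for a Brownian motion, time reversal bounds the cost by $1/K+4Kh$. We let $h\to0$.
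\end{proof}

\section{Harmless and harmful errors.}\label{sec:errors}

Let $\HR_t\subset L^2(P)$ be the closed span of the coordinates of the increments of $Z$ on $(-\infty,t]$. We set $\HR=\HR_\infty$ and $\HR_{-\infty}=\bigcap_t\HR_t$, and we denote by $P_t$ the projection on $\HR_t$. The time shifts form a strongly continuous unitary group $(\Theta_r)$ on $\HR$, and $\Theta_r\HR_t=\HR_{t+r}$. We consider two conditions:
\[
\text{(B)}\quad\sup_{\lambda\in\R}\Sigma([\lambda,\lambda+1])<\infty,
\qquad\qquad
\text{(S)}\quad\limsup_{h\downarrow0}\frac{\|P_0Z_h\|}{h}<\infty .
\]
Condition (B) says that $\Sigma$ is translation bounded. Condition (S) will turn out to be the semimartingale property. For moving averages this equivalence is essentially a criterion of Knight \cite{Knight}.

\begin{Lemma}\label{lem:BS}
Under {\rm(B)}, there is a constant $M>0$ such that
\begin{equation}\label{wiener}
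E\Big[\Big(\int\psi\cdot dZ\Big)^2\Big]\leq M\int|\psi|^2dt
\end{equation}
for all the step functions $\psi$ supported in an interval of length $T$. Under {\rm(S)}, we have $Z_t=cB_t+\int_0^ta_s\,ds$ on $[0,T]$, where $c\geq0$, $(W,B)$ is an $(\FR_t)$-Brownian motion, $a$ is adapted to $Z$, and $E[|a_s|^2]$ is a finite constant. (The first term is absent if $c=0$.)
\end{Lemma}

\begin{proof}
We may take $d=1$, and $\psi$ supported in $[0,T]$. We have $\sup_{[k,k+1]}|\hat\psi|^2\leq\int_k^{k+1}(2|\hat\psi|^2+|\hat\psi'|^2)$. Summing over $k$ and using Plancherel's theorem gives \eqref{wiener}.

Under (S), let $a_0\in\HR_0$ be a weak limit of $P_0Z_h/h$ along a sequence $h\downarrow0$, and let $a$ be a progressive version of $(\Theta_ra_0)$. For $A\in\HR_s$ and $t>s$, bounded convergence gives
\[
E\Big[A\int_s^ta_r\,dr\Big]=\lim_h\int_s^tE\Big[A\,\frac{Z_{r+h}-Z_r}{h}\Big]dr=E[A(Z_t-Z_s)].
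\]
So the increments of $Z-\int_0^\cdot a$ are Gaussian, stationary, independent of the past and independent of $W$.
\end{proof}

\begin{prop}\label{prop:good}
Fix a game. Under {\rm(S)}, $\Vpu(Y^\epsilon)\leq V^++C\epsilon$. Under {\rm(B)}, $\Vpr(Y^\epsilon)\leq V^++C\epsilon$. The constant $C$ does not depend on $\epsilon\in(0,1]$.
\end{prop}

\begin{proof}
Assume (S) and set $\rho=(1+c^2\epsilon^2)^{1/2}$. Take any $\alpha_0\in\AR$ and let Player I play $\alpha_0(\widetilde W,v)$, where $\widetilde W=Y^\epsilon/\rho$. Fix $\beta\in\bar\BR$ and let $(u,v)$ be the outcome. We define
\[
\frac{dQ}{dP}=\exp\Big(-\epsilon\int_0^Ta\cdot dW-\frac{\epsilon^2}2\int_0^T|a|^2dt\Big).
\]
Conditioning on $Z$ shows that $Q$ is a probability under which $Z$ keeps its law. Its relative entropy is $O(\epsilon^2)$, so its total variation distance to $P$ is $O(\epsilon)$. Set $W'=W+\epsilon\int_0^\cdot a$. Under $Q$, the pair $(W',B)$ is an $(\FR_t)$-Brownian motion, and so is $\widetilde W=(W'+\epsilon cB)/\rho$. Let $\widetilde X$ solve \eqref{dyn} with the same controls and with $\widetilde W$ in place of $W$. Since $\sigma$ is bounded and
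\[
W-\widetilde W=(1-\rho^{-1})W'-\epsilon c\rho^{-1}B-\epsilon\int_0^\cdot a,
\]
Gronwall's lemma gives $E_Q[|X_T-\widetilde X_T|^2]\leq C\epsilon^2$. Hence $E[g(X_T)]\leq E_Q[g(\widetilde X_T)]+C\epsilon$, with $C$ independent of $\alpha_0$ and $\beta$.

Let $2\delta$ be a delay of $\beta$. The restriction $v_k$ of $v$ to $[k\delta,(k+1)\delta]$ is $\FR_{(k-1)^+\delta}$-measurable. We can reproduce the $Q$-law of $(\widetilde W,v)$ by drawing each $v_k$, with a fresh lottery, from its conditional law given $v_0,\dots,v_{k-1}$ and $\widetilde W$ up to time $(k-1)^+\delta$. For fixed lotteries this rule is an element of $\BR$ which ignores $u$. The law of $\widetilde X$ is determined by that of $(\widetilde W,u,v)$. Therefore $E_Q[g(\widetilde X_T)]\leq\sup_{\beta'\in\BR}J_W(\alpha_0,\beta')$, and the first claim follows.

Assume now (B). By \eqref{wiener}, there is a continuous centered Gaussian process $Z'$ on $[0,T]$, independent of $(W,Z)$, such that $Z+Z'=\sqrt M\,B$ with $B$ a Brownian motion. Player I generates $Z'$ from $R$ and adds $\epsilon Z'$ to his signal. He then plays as above, with $c=\sqrt M$ and $a=0$. Against any $\beta\in\BR$ the outcome is adapted to the filtration of $(W,B)$, and the previous argument applies in this filtration.
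\end{proof}

We turn to the lower bounds. Conditions (B) and (S) are unchanged when $Z$ is replaced by $\epsilon Z$, so we can work with $Y=W+Z$.

We shall compare pairs $(O;\Xi)$ made of an observation $O$ and of a random vector $\Xi\in\R^k$. We set
\[
\dist\big((O;\Xi),(O';\Xi')\big)=\sup_\Psi\big|E[\Psi(O,\Xi)]-E[\Psi(O',\Xi')]\big|,
\]
where $\Psi$ runs over the Borel functions bounded by $1$ and $1$-Lipschitz in the second variable. No regularity is required in $O$, because none is required of the strategies. The next lemma shows that a random drift spread over many directions cannot be detected.

\begin{Lemma}\label{lem:invisible}
Let $G\in\Omega$ and $\Xi\in\R^k$ be jointly Gaussian, with $\Cov(\Xi)\leq C_0I$ and $\Var(\int\psi\cdot dG)\geq\frac12\|\psi\|^2$ for all step functions $\psi$. Let $D$ be a random element of $L^2(0,T;\R^d)$ independent of $(G,\Xi)$, and let $D'$ be an independent copy of $D$. For $\eta\in(0,1]$ and $\kappa=\eta^2/(2+2C_0)$,
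\[
\dist\Big(\big(G+\textstyle\int_0^\cdot D;\Xi\big),(G;\Xi)\Big)\leq2\eta\sqrt k+\big(E[e^{\langle D,D'\rangle/\kappa}]-1\big)^{1/2}.
\]
In particular, for fixed $k$ and $C_0$, this distance tends to $0$ uniformly in $(G,\Xi)$ in the following two cases:
\begin{itemize}
\item[(a)] $D$ is deterministic and $\|D\|\to0$;
\item[(b)] $D=\sum_i\chi_ic_i$, where $E[e^{y\cdot\chi}]\leq e^{C_1|y|^2/2}$ for all $y$ with a fixed $C_1$, and the Gram matrix $\mathsf G$ of the deterministic functions $c_i$ tends to $0$ in Hilbert--Schmidt norm.
\end{itemize}
\end{Lemma}

\begin{proof}
Adding to $\Xi$ an independent $N(0,\eta^2I)$ vector costs at most $\eta\sqrt k$ on each side. Conditioning on the sum multiplies the variance of $\int\psi\cdot dG$ by a factor at least $\eta^2/(C_0+\eta^2)$. The conditional law of $G$ is thus the convolution of some Gaussian law with the law of $\sqrt\kappa B$, where $B$ is a Brownian motion. It remains to compare $\sqrt\kappa B+\int_0^\cdot D$ with $\sqrt\kappa B$ in total variation. By the Cameron--Martin formula, the density of the first law with respect to the second has second moment $E[e^{\langle D,D'\rangle/\kappa}]$. The inequality follows, and so does (a).

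In case (b), let $\mathcal N$ be an independent standard normal vector. Using the assumption on $\chi$ twice, we get
\[
E[e^{\chi'\cdot\mathsf G\chi/\kappa}]\leq E[e^{C_1|\mathsf G\chi|^2/2\kappa^2}]
=E[e^{\sqrt{C_1}\,\mathcal N\cdot\mathsf G\chi/\kappa}]
\leq\det\big(I-C_1^2\kappa^{-2}\mathsf G^2\big)^{-1/2}\longrightarrow1 .\qedhere
\]
\end{proof}

Assume (B). For $\zeta\in\HR$, define $\CR\zeta\in L^2_{\rm loc}(\R;\R^d)$ by $E[\zeta\int\psi\cdot dZ]=\int\psi\cdot\CR\zeta\,dt$. On any interval of length $T$, the $L^2$ norm of $\CR\zeta$ is at most $\sqrt M\|\zeta\|$. Moreover $\CR\Theta_r\zeta=\CR\zeta(\cdot-r)$.

\begin{Definition}
A forecast is a finite family $(\zeta_i,t_i)$ with $t_i\in[0,T]$ and $\zeta_i\in\HR_{t_i}$. We set
\[
d_i=\one_{[0,t_i]}\,\CR\zeta_i,\qquad c_i=\one_{(t_i,T]}\,\CR\zeta_i,\qquad D_s=\sum_is_ic_i\quad\text{for a real vector }s=(s_i).
\]
The size of the forecast is the least $b$ such that $\|\sum s_i\zeta_i\|^2+\|\sum s_id_i\|^2\leq b|s|^2$ for all $s$.
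\end{Definition}

The variables $\tilde\zeta_i=\zeta_i-\int d_i\cdot dW$ have a covariance matrix at most $bI$. If $b\leq1$, Player II can therefore generate from $R'$ a centered Gaussian vector $\nu$ such that $S=\tilde\zeta+\nu$ is a \emph{standard} normal vector. He knows $S_i$ at time $t_i$, and
\begin{equation}\label{cov}
\Cov\Big(S_i,\int\psi\cdot dW\Big)=-\langle d_i,\psi\rangle,\qquad
\Cov\Big(S_i,\int\psi\cdot dY\Big)=\langle c_i,\psi\rangle .
\end{equation}
For every $A$ in the Gaussian space of $(W,Z)$ we also have
\begin{equation}\label{bessel}
\sum_i\Cov(S_i,A)^2\leq b\Var(A).
\end{equation}
The following lemma is the key to the lower bounds. Given $S$, the signal has the drift $D_S$, while the integrals against $W$ behave as if $S$ were independent of the noise.

\begin{Lemma}\label{lem:plant}
Assume {\rm(B)}. Consider a sequence of forecasts such that $b\to0$ and $\sum\|c_i\|^2$ stays bounded. For each of them, let $\varphi(s)$ be a step function on a deterministic partition, with values in the $k\times d$ matrices, whose value on a cell starting at $t$ is a Borel function of $(s_i:t_i\leq t)$. Suppose that $k$ is fixed and that the $\varphi$ are uniformly bounded. Let $S'$ be a standard normal vector independent of $(W,Z)$. Then
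\[
\dist\Big(\big(S,Y;\textstyle\int_0^T\varphi(S)\,dW\big),\ \big(S',Y+\int_0^\cdot D_{S'};\int_0^T\varphi(S')\,dW\big)\Big)\longrightarrow0 .
\]
\end{Lemma}

\begin{proof}
By \eqref{cov}, we can write $W=W^\circ-\sum S_i\int_0^\cdot d_i$ and $Y=Y^\circ+\int_0^\cdot D_S$, where $(W^\circ,Y^\circ)$ is Gaussian and independent of $S$. Set $e_i(s)=\int_0^T\varphi(s)d_i\,dt\in\R^k$. By \eqref{bessel}, $\sum|e_i(s)|^2\leq b\|\varphi(s)\|^2$. We have
\[
\int\varphi(S)\,dW=\int\varphi(S)\,dW^\circ-\sum_iS_ie_i(S).
\]
Given $S$, the first term on the right is centered, with second moment $\|\varphi(S)\|^2-\sum|e_i(S)|^2$. Since $\varphi(S)$ is adapted, the left-hand side has second moment $E[\|\varphi(S)\|^2]$. It follows that
\[
E\Big[\Big|\sum_iS_ie_i(S)\Big|^2\Big]=E\Big[\sum_i|e_i(S)|^2\Big]=O(b).
\]
After dropping this term, the first pair has, given $S=s$, the law of
\[
\Big(Y^\circ+\int_0^\cdot D_s\,;\ \int\varphi(s)\,dW^\circ\Big).
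\]
The second pair has, given $S'=s$, the law of
\[
\Big(Y^\circ+\int_0^\cdot D_s+\int_0^\cdot D_S\,;\ \int\varphi(s)\,dW^\circ-\sum_iS_ie_i(s)\Big),
\]
and here too the last sum has second moment $O(b)$. By \eqref{bessel}, $\Var(\int\psi\cdot dY^\circ)\geq(1-b)\|\psi\|^2$, and the Gram matrix of the $c_i$ has operator norm at most $b(1+M)$. Its trace is bounded, so its Hilbert--Schmidt norm tends to $0$. Lemma \ref{lem:invisible}(b) removes the drift $D_S$, uniformly in $s$.
\end{proof}

\begin{Lemma}\label{lem:forecast}
Let $d=1$. If {\rm(B)} holds and {\rm(S)} fails, there is a sequence of forecasts such that $b\to0$ and $q:=\sum c_i^2\to1/T$ in $L^1(0,T)$.
\end{Lemma}

\begin{proof}
It is enough to find forecasts of size at most $1+M$, and constants $A\to\infty$, such that $q/A\to1$ in $L^1$. One then divides the $\zeta_i$ by $\sqrt{AT}$.

Let $\mathcal E_h$ be an orthonormal basis of $\HR_0\ominus\HR_{-h}$. The variables $\Theta_{-jh}e$, for $e\in\mathcal E_h$ and $j\geq0$, form an orthonormal basis of $\HR_0\ominus\HR_{-\infty}$. Since $E[Z_h\Theta_{-jh}e]=\int_{jh}^{(j+1)h}\CR e$, we get
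\[
\frac{\|P_0Z_h\|^2}{h^2}\leq\frac{\|P_{-\infty}Z_h\|^2}{h^2}+\frac1h\sum_{e\in\mathcal E_h}\int_0^\infty(\CR e)^2dt .
\]
So at least one of the two terms on the right is unbounded as $h\downarrow0$.

Suppose that the first one is. The projection $P_{-\infty}$ commutes with the shifts, so $P_{-\infty}Z$ has stationary increments. Its spectral measure $\Sigma'$ has infinite mass, because $\|P_{-\infty}Z_h\|^2\leq h^2\Sigma'(\R)$. Let $\HR'$ be the spectral subspace of $(\Theta_r)$ in $\HR_{-\infty}$ corresponding to $[-L,L]$. The projection of $Z_t$ on $\HR'$ is differentiable in $t$, and its derivative has the constant squared norm $A=\Sigma'([-L,L])$. An orthonormal basis $(\zeta_i)$ of $\HR'$ therefore satisfies $\sum(\CR\zeta_i)^2\equiv A$. We take $L$ large, keep a large enough finite part of this basis, and set $t_i=0$.

Suppose now that the second term is unbounded. Choose $h$ and a finite set $\mathcal E\subset\mathcal E_h$ such that $h^{-1}\int q_0$ is large (possibly infinite), where $q_0=\one_{(0,\infty)}\sum_{e\in\mathcal E}(\CR e)^2$. For $L>0$ and $n\geq1$, consider the forecast
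\[
\big(n^{-1/2}\Theta_re,\ r^+\big),\qquad e\in\mathcal E,\quad r\in\tfrac hn\mathbb Z\cap[-L,T].
\]
Split the values of $r$ into their $n$ classes modulo $h$. Within one class the variables $\Theta_re$ are orthonormal. Also $\CR\Theta_re$ vanishes before $r-h$, so within one class the functions $d_i$ attached to different values of $r$ have disjoint supports. Each class thus has size at most $(1+M)/n$. By the Cauchy--Schwarz inequality, the whole forecast has size at most $1+M$.

Translations are continuous in $L^1_{\rm loc}$. Hence, as $n\to\infty$,
\[
q(t)=\frac1n\sum_rq_0(t-r)\longrightarrow\frac1h\int_0^{t+L}q_0\qquad\text{in }L^1(0,T).
\]
We take $A=h^{-1}\int_0^Lq_0$. It remains to note that $\int_L^{L+T}q_0\big/\int_0^Lq_0\to0$ as $L\to\infty$. Indeed, if $q_0$ is integrable, the numerator tends to $0$. If it is not, the denominator tends to infinity, while the numerator is at most $M\,\#\mathcal E$.
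\end{proof}

\begin{prop}\label{prop:bad}
Let $d=1$ and $\epsilon>0$. If {\rm(B)} or {\rm(S)} fails, then
\[
\sup_v\ \inf_F\ E\Big[\Big|\int_0^Tv\,dW-F(v,Y^\epsilon)\Big|\wedge1\Big]\geq\gamma(2T/\pi),
\]
where $v$ runs over the simple processes with values $\pm1$ and $F$ over the Borel functions. If {\rm(B)} fails, deterministic $v$ are enough.
\end{prop}

\begin{proof}
We take $\epsilon=1$. Suppose first that (B) fails. There are intervals $I_n=[\lambda_n,\lambda_n+\eta_n]$ with $\lambda_n\to\infty$, $\eta_n\to0$ and $\Sigma(I_n)\to\infty$. Let $v_n(t)=\sgn\cos(\lambda_nt)$. Given $Y$, the integral $\int v_n\,dW$ is normal with variance
\[
s_n=\inf_\psi\Big\{\|v_n-\psi\|^2+\int|\hat\psi|^2d\Sigma\Big\}\leq T,
\]
where $\psi$ runs over the step functions on $[0,T]$. Let $\psi_n$ be $1/n$-optimal. There are points $\lambda'_n\in I_n$ with $\hat\psi_n(\lambda_n')\to0$. The functions $e_n(t)=\cos(\lambda'_nt)$ then satisfy $\langle\psi_n,e_n\rangle\to0$, $\langle v_n,e_n\rangle\to2T/\pi$ and $\|e_n\|^2\to T/2$. Hence $\liminf s_n\geq8T/\pi^2>2T/\pi$, which proves the claim.

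Suppose now that (B) holds and (S) fails, and take the forecasts of Lemma \ref{lem:forecast}. Let $S'$ be a standard normal vector independent of everything else. The linear map $s\mapsto D_s\in L^2$ has norm at most $\sqrt{b(1+M)}\to0$. Moreover
\[
E[\|D_{S'}\|^2]=\int_0^Tq\,dt,\qquad E[\|D_{S'}\|_{L^1}]=\sqrt{2/\pi}\int_0^T\sqrt q\,dt .
\]
By the Gaussian Poincar\'e inequality, $\|D_{S'}\|\to1$ and $\|D_{S'}\|_{L^1}\to\sqrt{2T/\pi}$ in probability.

For each forecast, choose a partition containing the times $t_i$. Let $\varphi(s)=1$ on the cells which start at some $t_i$, and $\varphi(s)=\sgn\int_ID_s\,dt$ on every other cell $I$. On a cell starting at $t$, $\varphi(s)$ involves only the $s_i$ with $t_i<t$. If the partitions are fine enough,
\begin{equation}\label{align}
\langle\varphi(S'),D_{S'}\rangle\longrightarrow\sqrt{2T/\pi}\qquad\text{in probability}.
\end{equation}

Fix $\Lambda>0$. Player II draws $\theta$ with law $N(0,\Lambda)$, builds $S$ from the forecast $(\theta\zeta_i,t_i)$, and plays the simple process $v=\varphi(S)$. If $\theta^2b>1$, an event of vanishing probability, he takes for $S$ an independent standard normal vector. We apply Lemma \ref{lem:plant} for each $\theta$ and integrate. Up to an error which tends to $0$ uniformly in $F$, we may replace $(S,Y;\int v\,dW)$ by
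\[
\Big(S',\ W+Z+\theta\int_0^\cdot D_{S'}\,;\ \int\varphi(S')\,dW\Big),
\]
where $S',\theta,W,Z$ are independent. Let us even reveal $Z$. Given $S'$, $Z$ and $\bar W=W+\theta\int_0^\cdot D_{S'}$, the variable $\theta$ is normal with variance $\Lambda/(1+\Lambda\|D_{S'}\|^2)$. Therefore
\[
\int\varphi(S')\,dW=\int\varphi(S')\,d\bar W-\theta\,\langle\varphi(S'),D_{S'}\rangle
\]
is conditionally normal. By \eqref{align}, its conditional variance tends in probability to $\frac{2T}\pi\frac\Lambda{1+\Lambda}$. We conclude by letting $\Lambda\to\infty$.
\end{proof}

We can now state the classification.

\begin{thm}\label{thm:main}
Let $Z$ be a Gaussian error with stationary increments as in Section \ref{sec:game}, and let $Y^\epsilon=W+\epsilon Z$.
\begin{enumerate}
\item If $Z$ is a semimartingale, then for every game there is a constant $C$ such that
\[
V^-\leq\Vpu(Y^\epsilon)\leq V^++C\epsilon\qquad\text{for all }\epsilon\in(0,1].
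\]
If it is not, then in the test game
\[
V^+\leq1/K\quad\text{and}\quad\Vpu(Y^\epsilon)\geq\gamma(2T/\pi)\qquad\text{for all }\epsilon>0\text{ and }K>0 .
\]
\item The same two statements hold for $\Vpr$, with ``$Z$ is a semimartingale'' replaced by ``\,$\Sigma$ is translation bounded''.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:BS}, (S) implies that $Z$ is a semimartingale. Conversely, let $Z$ be a semimartingale, with $d=1$. The integrals $\int v\,dZ$ of the simple processes with values $\pm1$ are bounded in probability. Taking $F(v,Y^\epsilon)=\int v\,dY^\epsilon$, we see that the left-hand side in Proposition \ref{prop:bad} tends to $0$ with $\epsilon$. So (S) holds.

The positive statements now follow from \eqref{order} and Proposition \ref{prop:good}. In the test game, let Player II play a simple process $v$. Then $X_T=\int v\,dW+\int\alpha(R,Y^\epsilon,v)\,dt$, and $R$ is independent of $(W,Z,v)$. The negative statements thus follow from Proposition \ref{prop:bad} and Lemma \ref{lem:test}.
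\end{proof}

\section{The limit game.}\label{sec:limit}

In this section $U$ and $V$ are finite. For a probability vector $\mu=(\mu^l)_{l\in V}$ we set $\Gamma(\mu)=(\diag\mu-\mu\mu^\top)^{1/2}$. Let $B=(B^l)_{l\in V}$ be independent $d$-dimensional Brownian motions, independent of $W$. In the \emph{relaxed game} the action of Player II is $\mu$, the cost is unchanged, and the dynamic is
\begin{equation}\label{relaxed}
\begin{gathered}
dX_t=\sum_{l\in V}f(X_t,u_t,l)\,d\tau^l_t+\sum_{l\in V}\sigma(X_t,u_t,l)\,dM^l_t,\\
d\tau^l_t=\mu^l_t\,dt,\qquad dM_t^l=\mu^l_t\,dW_t+\sum_{l'\in V}\Gamma(\mu_t)_{ll'}\,dB^{l'}_t .
\end{gathered}
\end{equation}
Player I uses random strategies $\alpha(R,W,\mu)$ with delay: he observes $W$ and $\mu$ exactly, but he does not observe $B$. Player II uses strategies $\beta(W,B,u)$ with delay. We denote the upper value by $\Vrel$. The original dynamic corresponds to Dirac masses $\mu$, for which $\Gamma(\mu)=0$.

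To imitate $B$ in the original game, Player II will cut $W$ into $m$ pieces. Let $(I_k)$ be a uniform partition of $[0,T]$, and let $\xi$ be a process with values in a set of labels $\{1,\dots,m\}$. We set
\[
\Delta W_k=\int_{I_k}dW,\qquad\varphi_{kj}=\one_{I_k}\Big(\one_{\{\xi=j\}}-\frac1m\Big),\qquad\Xi_{kj}=\int\varphi_{kj}\,dW .
\]
Let $\Xi^*$ be a centered Gaussian array, independent of everything else, with covariance
\[
\Cov(\Xi^*_{kj},\Xi^*_{k'j'})=\one_{\{k=k'\}}\,|I_k|\,\big(m^{-1}\one_{\{j=j'\}}-m^{-2}\big)\,{\rm Id}_{\R^d}.
\]

\begin{Definition}
A signal $Y$ can be scrambled if, for every uniform partition and every $m\geq2$, there is a sequence of simple label processes $\xi$ along which $\int\varphi_{kj}\,dt\to0$ in probability for all $k,j$, and
\[
\dist\big((\xi,Y;\Delta W,\Xi),\ (\xi,Y;\Delta W,\Xi^*)\big)\longrightarrow0 .
\]
\end{Definition}

\begin{Lemma}\label{lem:scramble}
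Every sampled signal $Y^\Pi$ can be scrambled with deterministic labels. If $Z$ is a fractional Brownian motion of index $H\neq1/2$, then $Y^\epsilon$ can be scrambled for every $\epsilon>0$. The labels are deterministic if $H<1/2$, and they do not use $Z|_{(-\infty,0]}$ if $H>1/2$.
\end{Lemma}

\begin{proof}
We start with $Y^\Pi$ and with the case $H<1/2$. Let $\xi$ run periodically through the labels, spending equal times on them, with a period which tends to $0$. Then $\varphi_{kj}\to0$ weakly in $L^2$, and the covariance of $\Xi$ tends to that of $\Xi^*$. All the variables are jointly Gaussian, so it is enough to prove that $E[\Xi\,|\,Y,\Delta W]\to0$ in $L^2$.

The projection of $\Xi$ on any fixed finite dimensional Gaussian space tends to $0$. This settles the case of $Y^\Pi$, and for $Y^\epsilon$ it leaves only $E[\Xi\,|\,Y^\epsilon]$. Each coordinate of $E[\Xi_{kj}\,|\,Y^\epsilon]$ has norm
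\[
\sup\Big\{\langle\varphi_{kj},\psi\rangle:\ \|\psi\|^2+\epsilon^2\int|\hat\psi|^2d\Sigma\leq1\Big\},
\]
the supremum being over real step functions on $[0,T]$. The density of $\Sigma$ tends to infinity, so these $\psi$ form a relatively compact subset of $L^2(0,T)$. The supremum thus tends to $0$.

Let now $H>1/2$. We replace $Z$ by $\epsilon Z$ and work with $Y=W+Z$. Condition (B) holds, and each coordinate of $dZ$ has the covariance kernel $c_0|t-s|^{2H-2}$ for some $c_0>0$.

\emph{Step 1: choice of a profile.} For $A\in C_c^\infty((-1,0))$, let
\[
\ell_A(t)=c_0\int A'(s)\,|t-s|^{2H-2}ds .
\]
Since $A'$ has mean zero, $|\ell_A(t)|\leq C(1+|t|)^{2H-3}$. We claim that the restrictions of the $\ell_A$ are dense in $L^2(0,\infty)$. Let $\psi$ be orthogonal to all of them. An integration by parts shows that $\int_0^\infty\psi(t)(t+s)^{2H-3}dt=0$ for $s\in(0,1)$, hence for all $s>0$ by analyticity. Up to a positive constant, this integral is equal to
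\[
\int_0^\infty e^{-\lambda s}\lambda^{2-2H}\Big(\int_0^\infty e^{-\lambda t}\psi(t)\,dt\Big)d\lambda .
\]
Using twice the injectivity of the Laplace transform, we get $\psi=0$. So, given $\eta>0$, we can fix $A$ such that $\ell=\ell_A$ is within $\eta$ of $\one_{[1,2]}$ in $L^2(0,\infty)$.

\emph{Step 2: the labels.} Let $h$ divide the length of the cells $I_k$. For $1\leq i\leq T/h-2$, set $t_i=ih$ and $J_i=[t_i+h,t_i+2h)$, and let $k(i)$ be the index such that $J_i\subset I_{k(i)}$. Player II draws independent vectors $\theta_{kj}\in\R^d$ with law $N(0,\Lambda I)$, and he uses the forecast
\[
\zeta_{ij}=h^{1-2H}\,\theta_{k(i)j}\cdot\int A'\Big(\frac{s-t_i}h\Big)dZ_s\quad\text{at time }t_i,\qquad 1\leq j\leq m .
\]
For fixed $\theta$ we have $\CR\zeta_{ij}(t)=\theta_{k(i)j}\,\ell((t-t_i)/h)$, so $\sum\|c_{ij}\|^2$ stays bounded as $h\to0$. The decay of $\ell$ gives
\[
|E[\zeta_{ij}\zeta_{i'j'}]|+|\langle d_{ij},d_{i'j'}\rangle|\leq C(h^{2-2H}+h)(1+|i-i'|)^{2H-3}.
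\]
As $2H-3<-1$, the size of the forecast is $O(h^{2-2H})$. Let $S=(S_{ij})$ be the associated standard normal vector, taken independent of the noise when the size exceeds $1$. We put $\xi=\xi_i:=\arg\max_jS_{ij}$ on $J_i$, and $\xi=1$ on $[0,2h)$. This process is simple, and the $\xi_i$ are independent and uniform. In particular $\int\varphi_{kj}\,dt\to0$ in probability as $h\to0$.

\emph{Step 3: reduction to a model with independent labels.} Fix $\theta$. By Lemma \ref{lem:plant}, up to an error in $\dist$ which vanishes with $h$, we may suppose that $S$ is independent of $(W,Z)$ and that the signal is $W+Z+\int_0^\cdot D_S$. Of the vector $S$, we keep only $\xi$ in the observation.

Given $\xi$, the blocks $(S_{ij})_j$ are independent, and each of them is a normal vector conditioned on an event of probability $1/m$. So $\chi=S-E[S\,|\,\xi]$ satisfies the exponential bound of Lemma \ref{lem:invisible}(b), with $C_1$ depending only on $m$. By that lemma, we may replace $D_S$ by $E[D_S\,|\,\xi]$, again with an error which vanishes with $h$.

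By symmetry, $E[S_{ij}\,|\,\xi]=\rho_m(\one_{\{\xi_i=j\}}-1/m)$ for some $\rho_m>0$. If $\ell$ were equal to $\one_{[1,2]}$ on $(0,\infty)$, then $E[D_S\,|\,\xi]$ would coincide on $[2h,T]$ with
\[
\bar D=\rho_m\sum_{k,j}\theta_{kj}\,\varphi_{kj}.
\]
The contributions of different indices $i$ are independent and centered. Therefore
\[
E\big[\|E[D_S\,|\,\xi]-\bar D\|^2\big]\leq C|\theta|^2(\eta^2+h),
\]
where $C$ depends only on $m$ and $T$. We apply Lemma \ref{lem:invisible}(a) conditionally on $\xi$, and we integrate in $\theta$. Letting $h\to0$ and then $\eta\to0$, we see that the true $(\xi,Y;\Delta W,\Xi)$ becomes $\dist$-close to $(\xi,\bar Y;\Delta W,\Xi)$ in the model where $\xi,\theta,W,Z$ are independent and $\bar Y=W+Z+\int_0^\cdot\bar D$.

\emph{Step 4: the model with independent labels.} We condition on $\xi$, so that all the variables are jointly Gaussian. Let $p_k$ be the projection of $\one_{I_k}$ on the orthogonal complement of the functions $\varphi_{kj}$, $1\leq j\leq m$. These functions sum to zero. By the law of large numbers, their Gram matrix converges to a matrix of rank $m-1$, and $\langle\one_{I_k},\varphi_{kj}\rangle\to0$. Hence $\|p_k-\one_{I_k}\|\to0$ in probability, and we may replace $\Delta W_k$ by $\Delta'W_k=\int p_k\,dW$.

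For a linear functional $L=\int\psi\cdot d\bar Y+\sum_ky_k\cdot\Delta'W_k$ we have
\[
\Cov(L,\Xi_{kj})=\int\psi\,\varphi_{kj}\,dt,\qquad\Var(L)\geq\rho_m^2\Lambda\Big|\int\psi\,\varphi_{kj}\,dt\Big|^2 .
\]
So the conditional expectation of $\Xi$ given $(\bar Y,\Delta'W)$ has norm $O(\Lambda^{-1/2})$. The remaining part of $\Xi$ is independent of $(\bar Y,\Delta'W)$. Its covariance tends to that of $\Xi^*$ as $h\to0$ and then $\Lambda\to\infty$. In this model we may therefore replace $\Xi$ by $\Xi^*$.

Finally we use Step 3 again, to return from $(\xi,\bar Y;\Delta W,\Xi^*)$ to the true $(\xi,Y;\Delta W,\Xi^*)$. We get the required sequence by taking $\Lambda$ large, then $\eta$ small, then $h$ small.
\end{proof}

A \emph{step strategy} is a random strategy whose outputs are all constant on the cells of one dyadic partition of $[0,T]$.

\begin{prop}\label{prop:limit}
Fix a dyadic partition $(t_k)$ and restrict Player I, in all the games, to the step strategies on this partition.
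\begin{enumerate}
\item If the signals $Y^n$ converge to $W$ uniformly in probability, then $\limsup\Vpu(Y^n)\leq\Vrel$.
\item If $Y$ can be scrambled, then $\Vpu(Y)\geq\Vrel$. If deterministic labels suffice, then also $\Vpr(Y)\geq\Vrel$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: a minimax identity.} Let $\mathcal Q$ be the set of the laws of the continuous processes $(\tau^l,M^l)_{l\in V}$ starting from $0$ with the following properties. The derivative $\dot\tau_t$ is a probability vector for a.e.\ $t$. In the canonical filtration, all the coordinates of $M$ are orthogonal martingales, and those of $M^l\in\R^d$ have bracket $\tau^l$. The set $\mathcal Q$ is convex and weakly compact. Under each of its elements, $W=\sum_lM^l$ is a Brownian motion.

Let $\bu$ range over the finitely many controls which are constant on the cells of the partition, with value $u_k$ on $[t_k,t_{k+1})$. Let $X^\bu$ solve the first line of \eqref{relaxed} with the control $\bu$. On a finer dyadic grid of mesh $h$, the Euler scheme approximates $g(X^\bu_T)$ by a bounded continuous function $G_h(\bu,\Delta\tau,\Delta M)$ of the increments. The error is $O(\sqrt h)$ in $L^2$, uniformly on $\mathcal Q$.

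A \emph{response} is a family $Q=(Q^\bu)$ of elements of $\mathcal Q$ such that $Q^\bu$ and $Q^{\bu'}$ agree up to time $t$ whenever $\bu=\bu'$ on $[0,t)$. The responses form a convex compact set.

A \emph{plan} is a family $p=(p^\bu)$ of nonnegative Borel functions of $(\tau,W)$, with sum $1$, such that the sum of the $p^\bu$ over all the continuations of $(u_0,\dots,u_k)$ depends only on $(\tau,W)|_{[0,t_k]}$. The plan is \emph{regular} if the $p^\bu$ are Lipschitz continuous for the uniform norm and if $t_k$ can be replaced by $(t_k-\delta)^+$ for some $\delta>0$. The regular plans form a convex set. Each of them is realized by a step strategy, which draws the $u_k$ successively. We set
\[
j(p,Q)=\sum_\bu E_{Q^\bu}\big[p^\bu(\tau,W)\,g(X_T^\bu)\big].
\]
This function is affine in each variable. By the Euler approximation, it is continuous in $Q$ when $p$ is regular. The minimax theorem \cite{Sion} gives a response $Q_*$ such that
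\[
w:=\inf_{p\ \rm regular}\ \max_Q\ j(p,Q)=\inf_{p\ \rm regular}j(p,Q_*).
\]
Every plan is a product of conditional probabilities. Each factor can be approximated in $L^1(\sum_\bu Q_*^\bu)$ by a Lipschitz function, with values in the simplex, of the path up to a slightly earlier time. Therefore
\begin{equation}\label{allplans}
j(p,Q_*)\geq w\qquad\text{for every plan }p .
\end{equation}

\emph{Step 2: upper bounds.} Let Player I realize a regular plan $p$, with $Y$ in place of $W$ and with the occupation times of $v$ as $\tau$. Given $\beta\in\bar\BR$, set $v^\bu=\beta(W,Z,\bu)$. The laws of
\[
\tau^{\bu,l}=\int_0^\cdot\one_{\{v^\bu=l\}}dt,\qquad M^{\bu,l}=\int_0^\cdot\one_{\{v^\bu=l\}}dW
\]
form a response. Given $(W,Z)$, the outcome is $(\bu,v^\bu)$ with probability $p^\bu(\tau^\bu,Y)$. The cost is thus at most $\max_Qj(p,Q)+C_p\,E[\|Y-W\|_\infty\wedge1]$, and $\limsup\Vpu(Y^n)\leq w$. In the relaxed game the same argument gives $\Vrel\leq w$.

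\emph{Step 3: discretization of $Q_*$.} Under $Q_*^\bu$, let $\mu$ be a predictable version of $\dot\tau$. Add an independent Brownian motion $B'$, let $\Gamma^+$ denote the pseudo-inverse of $\Gamma$, and set
\[
dB=\Gamma(\mu)^+(dM-\mu\,dW)+\big(I-\Gamma(\mu)^+\Gamma(\mu)\big)dB' .
\]
By L\'evy's theorem $(W,B)$ is a Brownian motion, and the second line of \eqref{relaxed} holds.

Let $s_i=ih$. For $i\geq2$, let $\mu_i$ be the probability vector with coordinates in $\frac1m\mathbb Z$ which is nearest to $(\tau_{s_{i-1}}-\tau_{s_{i-2}})/h$, ties being broken in a fixed way. Let $\mu_0=\mu_1$ be a fixed vector of this kind. Set
\[
\Delta\widetilde M_i=\mu_i\Delta W_i+\Gamma(\mu_i)\Delta B_i,
\]
the increments being taken over $[s_i,s_{i+1}]$. Since $\Gamma(\mu_i)$ annihilates the constant vectors, $\sum_l\Delta\widetilde M_i^l=\Delta W_i$.

As $h\to0$ and $m\to\infty$, the step process $\bmu=(\mu_i)$ converges to $\mu$ in measure. By the stability of \eqref{relaxed}, $G_h(\bu,h\bmu,\Delta\widetilde M)$ converges to $g(X^\bu_T)$ in $L^1$, for each $\bu$. Call \emph{discrete plan} a plan in which the choice made at time $t_k$ depends only on the $(\mu_i,\Delta W_i)$ with $s_i<t_k$. These variables are functions of $(\tau,W)|_{[0,t_k]}$, so \eqref{allplans} applies. Given $\eta>0$, we can therefore fix $m$ and $h\leq\eta^2$ such that
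\begin{equation}\label{discrete}
\sum_\bu E^\bu\big[p^\bu(\bmu,\Delta W)\,G_h(\bu,h\bmu,\Delta\widetilde M)\big]\geq w-\eta\qquad\text{for every discrete plan }p .
\end{equation}

Here $E^\bu$ refers to the law of $(\bmu,\Delta\widetilde M)$, which can be generated step by step. First, $\mu_{i+1}$ is drawn from a kernel $\kappa_i$ depending on $\mu_0,\dots,\mu_i$, on $\Delta\widetilde M_0,\dots,\Delta\widetilde M_{i-1}$ and on $\bu|_{[0,s_i)}$. The kernel involves no more of $\bu$, because $Q_*$ is a response and all these variables are known at time $s_i$. Next, $\Delta\widetilde M_i$ is drawn from the centered normal law with covariance $h\diag(\mu_i)\otimes{\rm Id}_{\R^d}$. We approximate the kernels in $L^1$ by continuous ones. This changes the finitely many laws arbitrarily little in total variation. So we may assume that the $\kappa_i$ are continuous and that \eqref{discrete} holds with $2\eta$ in place of $\eta$.

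\emph{Step 4: lower bounds.} Take labels $\xi$ which scramble $Y$ for the grid $(s_i)$ and the integer $m$. For each possible $\mu_i$, fix a partition of the labels into sets $L_l(\mu_i)$, $l\in V$, of cardinalities $m\mu_i^l$. On $[s_i,s_{i+1})$, Player II plays $l$ whenever $\xi_t\in L_l(\mu_i)$. Call this control $v^{\xi,\bmu}$. It gives
\begin{equation}\label{increments}
\Delta M^l_i=\mu_i^l\,\Delta W_i+\sum_{j\in L_l(\mu_i)}\Xi_{ij},
\end{equation}
and $\Delta\tau_i-h\mu_i\to0$ in probability along the scrambling sequence. Player II draws $\mu_{i+1}$, with a fresh lottery, from the kernel $\kappa_i$ evaluated at these increments. He reads $u_k$ as the most frequent value of $u$ on $[t_k,t_k+h]$. As $\mu_{i+1}$ is chosen at time $s_i$ and $\xi$ is simple, this is a strategy with delay. It does not use $Z$ when the labels are deterministic.

Against a step strategy $\alpha$, the cost is
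\[
\sum_{\bu,\bmu}E\big[A_{\bu,\bmu}(\xi,Y)\,\Phi_{\bu,\bmu}(\Delta W,\Xi)\big]+O(\sqrt h)+o(1).
\]
In this finite sum, $A_{\bu,\bmu}(\xi,Y)$ is the Lebesgue measure of $\{r:\alpha(r,Y,v^{\xi,\bmu})=\bu\}$. The function $\Phi_{\bu,\bmu}$ is the product of $G_h(\bu,h\bmu,\Delta M)$ and of the probabilities which the kernels give to $\bmu$, both computed through \eqref{increments}. It is bounded and continuous, and $(\Delta W,\Xi)$ is bounded in $L^2$. The scrambling property thus allows us to replace $\Xi$ by $\Xi^*$, with an error $o(1)$.

After this replacement, \eqref{increments} has the normal law of Step 3. Since $\Xi^*$ is independent of $(\xi,Y,\Delta W)$, we may also replace $A_{\bu,\bmu}$ by
\[
p^\bu(\bmu,\Delta W)=E[A_{\bu,\bmu}(\xi,Y)\,|\,\Delta W].
\]
This is a discrete plan, because $\alpha$ is nonanticipative and $(\xi,Y,W)|_{[0,t_k]}$ is independent of the later increments of $W$. The sum is now the left-hand side of \eqref{discrete}. Letting $\eta\to0$, we obtain $\Vpu(Y)\geq w$, and $\Vpr(Y)\geq w$ when the labels are deterministic.

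In the relaxed game, Player II plays the $\mu_i$ directly. The same computation applies, with $W$ in place of $(\xi,Y)$ and with $\Gamma(\mu_i)\Delta B_i$ in place of the sums of the $\Xi^*_{ij}$. It gives $\Vrel\geq w$. Hence $w=\Vrel$, and both claims are proved.
\end{proof}

\begin{thm}\label{thm:limit}
Let $U$ and $V$ be finite. Assume either that
\begin{equation}\label{separate}
f(x,u,v)=f_1(x,u)+f_2(x,v),\qquad\sigma(x,u,v)=\sigma(x,v),
\end{equation}
or that Player I is restricted to step strategies in all the games. Then:
\begin{enumerate}
\item $\Vpr(Y^\Pi)$ and $\Vpu(Y^\Pi)$ are at least $\Vrel$ for every partition $\Pi$, and they converge to $\Vrel$ as the mesh of $\Pi$ tends to $0$.
\item If $Z$ is a fractional Brownian motion of index $H\neq1/2$, then $\Vpu(Y^\epsilon)\geq\Vrel$ for every $\epsilon>0$, and $\Vpu(Y^\epsilon)\to\Vrel$ as $\epsilon\to0$. If $H<1/2$, the same holds for $\Vpr(Y^\epsilon)$.
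\end{enumerate}
In the test game all these values are equal to $\gamma(T)$, for every $\Pi$, $\epsilon$ and $K$. This is the cost which Player I guarantees without observing anything, whereas $V^+\leq1/K$.
\end{thm}

\begin{proof}
For step strategies, we combine Lemma \ref{lem:scramble} with Proposition \ref{prop:limit} and take the infimum over the dyadic partitions.

Under \eqref{separate}, we check that the restriction to step strategies changes none of the values. We may take $f_1$ and $f_2$ bounded and Lipschitz continuous in $x$. Given $u\in U_0$, we define a step control $u^h$ on the dyadic grid of mesh $h$. On each cell it plays an action $a\in U$ for which the deficit
\[
e_a(t)=\int_0^t\big(\one_{\{u=a\}}-\one_{\{u^h=a\}}\big)ds
\]
is largest at the beginning of the cell. The deficits sum to $0$ and never fall below $-h$, so $|e_a|\leq h\,\#U$. Let $X$ and $X^h$ be the states driven by $(u,v)$ and $(u^h,v)$. By freezing $X$ on a grid of mesh $\rho$, we see that $\sum_a\int_0^tf_1(X_s,a)\,de_a(s)$ has $L^2$ norm at most $C(\sqrt\rho+h/\rho)$. Gronwall's lemma then gives $X^h_T-X_T\to0$ in $L^2$ as $h\to0$, uniformly in the controls.

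Now let $\alpha^h$ be the step strategy obtained by applying the map $u\mapsto u^h$ to the output of $\alpha$. Its outcome against $\beta$ is $(u^h,v)$, where $(u,v)$ is the outcome of $\alpha$ against the strategy $u\mapsto\beta(\cdot,u^h)$. So $\alpha^h$ guarantees what $\alpha$ guarantees, up to $o(1)$. The same argument works in the relaxed game.

The test game satisfies \eqref{separate}. In its relaxed version, the constant action $\mu=(\frac12,\frac12)$ makes $M^{1}-M^{-1}$ a Brownian motion independent of $W$. Hence $\Vrel\geq\gamma(T)$, and Lemma \ref{lem:test} gives the remaining inequalities.
\end{proof}

\end{document}
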